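# A quasi-polynomial trade-off between the size of parameters and the number of hidden units in perceptron networks with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many hidden units a one-hidden-layer perceptron network can save by using arbitrarily large parameters. Errors are measured in $\mathcal L_2$ of the standard Gaussian measure on $\mathbb R^d$. The target function has $\mathcal L_4$-norm at most $1$ and a gradient of $\mathcal L_2$-norm at most $L$. We prove that any accuracy reached by $k$ square-integrable perceptrons, with arbitrary activation functions and unrestricted parameters, is reached up to an additive $\varepsilon$ by $\exp(O(\ln^2(kL/\varepsilon)))$ Heaviside or rectified linear units with all parameters bounded by $1$. This number does not depend on $d$. As many logistic units suffice with parameters of order $L/\varepsilon$, whereas a smaller bound $a$ can cost a factor exponential in $L/(\varepsilon a)$. In the same setting we obtain a converse to Barron's theorem, with a quasi-polynomial loss. For Gaussian radial-basis-function units, in contrast, large weights can save exponentially many units.

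## Keywords

One-hidden-layer network, Size of parameters, Number of hidden units, Barron's theorem, Gaussian measure, Low-rank tensor.

## 1 Introduction

We study approximation of functions of many variables by networks with one hidden layer of perceptrons and a linear output. These networks are universal approximators for essentially every non-polynomial activation function (Leshno et al., 1993). Under suitable assumptions they remain so when their parameters are bounded (Stinchcombe and White, 1990; Hornik, 1993). Large parameters can thus be exchanged for additional units. Kůrková (1994) pointed out that the price of this exchange was not understood.

Her paper also shows where the difficulty lies. She proved that the functions computable by $k$ Heaviside perceptrons form a closed subset of $\mathcal L_p([0,1]^d)$, but that with a differentiable activation function, units with diverging weights can cancel and produce new functions in the limit. The same phenomenon occurs for most activation functions in use (Girosi and Poggio, 1990; Petersen et al., 2021). The norm of a network's output therefore gives no control over its weights, and the network cannot be simulated unit by unit.

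For this reason much of the theory in high dimensions assumes a bound on the weights. Barron (1993) showed that a function with a small Fourier moment can be approximated by few units. For small networks with moderate weights, a converse follows by expanding each unit in waves. Maass et al. (1991) compared sigmoidal and threshold circuits with polynomially bounded weights, and the lower bound of Daniely (2017) assumes exponentially bounded weights. Eldan and Shamir (2016) avoided such assumptions for a specially constructed target and input density. General methods of removing large weights add layers: one layer for threshold circuits (Goldmann et al., 1992), and a passage from depth $l$ to depth $3l+3$ for rectified linear networks (Vardi and Shamir, 2020). Li et al. (2026) studied the trade-off for worst-case errors over smoothness classes. Worst-case errors, however, do not describe the individual functions that have small networks in high dimensions.

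Here we remove large parameters without adding a layer. For Gaussian inputs, and for each target with $\mathcal L_4$-norm at most $1$ and gradient of $\mathcal L_2$-norm at most $L$, we replace $k$ unrestricted perceptrons by $\exp(O(\ln^2(kL/\varepsilon)))$ standard units with small parameters, at an additional error $\varepsilon$. It follows that, for these targets and up to quasi-polynomial factors, closeness to a function satisfying Barron's condition is necessary as well as sufficient for approximation by few units. We do not treat the uniform measure on a cube, and we leave open whether polynomially many units suffice.

Section 2 contains the definitions and the trade-off. Section 3 states the converse to Barron's theorem and the theorem on tensors behind it. In Section 4 different types of units are compared. Proofs are collected in Section 5.

## 2 The trade-off between parameters and hidden units

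Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Norms $\|\cdot\|_p$ and inner products of functions refer to $\gamma$, and $\operatorname{dist}$ denotes distance in $\mathcal L_2(\gamma)$. Euclidean norms of vectors and tensors are written $|\cdot|$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Following Kůrková (1994), we write $\mathcal P_d(\psi,k)$ for the set of functions
$$\sum_{i=1}^k w_i\psi(v_i\cdot x+b_i),$$
and $\mathcal P_d(\psi,k,a)$ for the subset in which $|w_i|,|v_i|,|b_i|\le a$ for all $i$. We use the Heaviside function $\vartheta$, the rectifier $\varrho(t)=\max(t,0)$ and the logistic sigmoid $\lambda(t)=1/(1+e^{-t})$.

By $\mathcal M_d(k)$ we denote the set of all sums of $k$ real *ridge functions* $g_i(u_i\cdot x)$, each belonging to $\mathcal L_2(\gamma)$. It contains $\mathcal P_d(\psi,k)$ for every measurable $\psi$ of at most exponential growth. It also allows each unit its own activation function.

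For $L\ge1$, let $\mathcal S_d(L)$ be the set of real functions $f$ with a weak gradient such that
$$\|f\|_4\le1,\qquad \|\nabla f\|_2\le L .$$
It contains all $L$-Lipschitz functions bounded by $1$. For $0<\varepsilon\le1/3$ put
$$\Lambda=\ln\frac{kL}{\varepsilon}\cdot\ln\frac{\min(d,k)L}{\varepsilon},\qquad\text{so that}\qquad 1\le\Lambda\le\ln^2\frac{kL}{\varepsilon}.$$

**Theorem 2.1** *There is an absolute constant $C$ such that the following holds for all positive integers $d,k$, all $L\ge1$, all $\varepsilon\in(0,1/3]$ and all $f\in\mathcal S_d(L)$.*

*(i) If $\psi\in\{\vartheta,\varrho\}$ and $K\ge e^{C\Lambda}$, then*
$$\operatorname{dist}(f,\mathcal P_d(\psi,K,1))\le\operatorname{dist}(f,\mathcal M_d(k))+\varepsilon .$$

*(ii) If $a\ge12$ and $K\ge\exp\big(C\Lambda+C\sqrt\Lambda\,\frac{L}{\varepsilon a}\big)$, then*
$$\operatorname{dist}(f,\mathcal P_d(\lambda,K,a))\le\operatorname{dist}(f,\mathcal M_d(k))+\varepsilon .$$

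Thus logistic parameters beyond the order $L/\varepsilon$, however large, save at most quasi-polynomially many units. Below this order, the exponential term in (ii) is unavoidable apart from the logarithmic factor $\sqrt\Lambda$, even when $k=1$.

**Proposition 2.2** *Let $L\ge1$, $0<\varepsilon\le1/4$ and $a\ge12$. The function $f(x)=4\varepsilon\cos(Lx_1/(4\varepsilon))$ belongs to $\mathcal S_d(L)\cap\mathcal M_d(1)$. If $\operatorname{dist}(f,\mathcal P_d(\lambda,K,a))\le\varepsilon$, then*
$$K\ge\frac{\varepsilon}{2a}\exp\frac{\pi L}{8\varepsilon a}.$$

## 3 Functions approximable by networks with a fixed number of hidden units

Let $\mathcal F_d(V,\Omega)$ be the set of functions $\int e^{i\omega\cdot x}\,d\nu(\omega)$, where $\nu$ is a complex measure of mass (total variation) at most $V$, supported in $\{|\omega|\le\Omega\}$. Their Fourier moment $\int|\omega|\,d|\nu|$, the quantity in the theorem of Barron (1993), is at most $V\Omega$. Theorem 2.1 is a consequence of the following converse to that theorem.

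**Theorem 3.1** *There is an absolute constant $C$ such that for all positive integers $d,k$, all $L\ge1$, all $\varepsilon\in(0,1/3]$ and all $f\in\mathcal S_d(L)$ there is a real function*
$$h\in\mathcal F_d\big(e^{C\Lambda},\,C(L/\varepsilon+\sqrt\Lambda)\big)\quad\text{with}\quad\|f-h\|_2\le\operatorname{dist}(f,\mathcal M_d(k))+\varepsilon .$$

In particular, every member of $\mathcal S_d(L)$ that is a limit of networks with $k$ units lies within $\varepsilon$ of such a function $h$.

The fourth moment in the definition of $\mathcal S_d(L)$ cannot be replaced by the second. Let $f$ be the multiple of $\operatorname{Re}(x_1+ix_2)^m$ with $\|f\|_2=1$. Then $f\in\mathcal M_2(m+1)$ and $\|\nabla f\|_2=\sqrt m$, while $\|f\|_1\le\sqrt2\,\Gamma(m/2+1)/\sqrt{m!}$ is exponentially small. If $h\in\mathcal F_2(V,\Omega)$ and $\|f-h\|_2\le1/2$, then $1/2\le|\langle f,h\rangle|\le V\|f\|_1$. So $V$ must be exponentially large in $m$.

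Discontinuous targets can be treated by smoothing. The Ornstein–Uhlenbeck operator $U_t$, $0<t\le1$, contracts every $\mathcal L_p(\gamma)$, preserves $\mathcal M_d(k)$, and satisfies $\|\nabla U_tf\|_2\le t^{-1/2}\|f\|_2$. Hence Theorems 2.1 and 3.1 hold for every real $f$ with $\|f\|_4\le1$, if we take $L=t^{-1/2}$ and add $\|f-U_tf\|_2$ to the error.

We prove Theorem 3.1 by turning a network into a tensor. Let $H$ be a complex Hilbert space of finite dimension. A *product vector* in $H^{\otimes n}$ is a vector $v_1\otimes\dots\otimes v_n$. Each subset $I\subseteq\{1,\dots,n\}$ determines a *flattening* of $F\in H^{\otimes n}$, which is the matrix whose rows correspond to the factors in $I$ and whose columns correspond to the other factors.

As in the method of partial derivatives (Nisan and Wigderson, 1997), the ranks of flattenings can be bounded regardless of the size of the weights. Like networks, tensors of low rank may require huge cancelling terms in their shortest decompositions (de Silva and Lim, 2008). The next theorem removes the cancellation at a quasi-polynomial cost.

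**Theorem 3.2** *Let $\dim H=q$, let all flattenings of $F\in H^{\otimes n}$ have rank at most $r$, where $r\ge1$, and let $0<\varepsilon<1$. Put $m=\lceil36\ln(\sqrt r/\varepsilon^2)\rceil$. Then there are at most $(6qn+1)^m$ product vectors $z_\ell$ such that*
$$\sum_\ell|\langle G,z_\ell\rangle|^2\le|G|^2\ \text{ for all }G\in H^{\otimes n},\qquad \sum_\ell|\langle F,z_\ell\rangle|^2\ge(1-\varepsilon^2)|F|^2 .\tag{1}$$

For fixed $\varepsilon$ and $r\ge2$ the bound is $(qn)^{O(\ln r)}$, and in general only the constant in this exponent can be improved. Indeed, the antisymmetric unit tensor in $(\mathbb C^n)^{\otimes n}$ has flattenings of rank at most $2^n$. By Hadamard's inequality, its inner product with a product vector of norm at most $1$ has modulus at most $1/\sqrt{n!}$. It therefore needs at least $(1-\varepsilon^2)n!$ vectors.

The proof borrows several ideas. Conditioning on one factor at a time is the principle of correlation rounding (Barak et al., 2011). The quantity that decreases in the process is an entanglement monotone in the sense of Vidal (2000), averaged over all flattenings as in the product test of Harrow and Montanaro (2013). Its decrease comes from a fourth-moment computation of the kind used for noncommutative Khintchine inequalities (Haagerup and Musat, 2007).

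## 4 Comparison of rates for different types of units

Kůrková (1994) called two rates of approximation related if every accuracy reached by $k$ units of one type is reached by $r(k)$ units of the other. Closedness prevents Heaviside units from matching logistic units in this sense. Theorem 2.1 shows that on $\mathcal S_d(L)$ an additive error $\varepsilon$ restores the relation, with a quasi-polynomial function $r$ independent of the dimension.

Call a sequence *quasi-polynomial* if it is bounded by $\exp(p(\ln d))$ for some polynomial $p$. Given sets $\mathcal G_d(k)$, we say that functions $f_d$ are *efficiently approximable* by them if for each $\varepsilon>0$ there is a quasi-polynomial sequence $k_d$ with $\operatorname{dist}(f_d,\mathcal G_d(k_d))\le\varepsilon$.

**Corollary 4.1** *Let $f_d\in\mathcal S_d(L_d)$ with $L_d$ quasi-polynomial. If the functions $f_d$ are efficiently approximable by one of the families*
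$$\mathcal M_d(k),\quad\mathcal P_d(\lambda,k),\quad\mathcal P_d(\lambda,k,k),\quad\mathcal P_d(\vartheta,k,1),\quad\mathcal P_d(\varrho,k,1),\quad\mathcal F_d(k,k),$$
*then they are efficiently approximable by all of them.*

Lower bounds transfer in the same way. Suppose that $L_d$ is polynomial in $d$, and that error $2\varepsilon$, for a fixed $\varepsilon$, requires $e^{\Omega(d)}$ rectified linear units with parameters bounded by $1$. By Theorem 2.1, error $\varepsilon$ then requires $e^{\Omega(d/\ln d)}$ square-integrable perceptrons, whatever their parameters and activation functions.

Radial-basis-function networks behave differently. Let $\mathcal B_d(k)$ be the set of functions $\sum_{i=1}^kw_i\exp(-|x-c_i|^2/b_i^2)$, and let $\mathcal B_d(k,a)$ be the subset with $|w_i|\le a$. Centres and widths are unrestricted in both sets.

**Proposition 4.2** *Let $f(x)=\cos(\sqrt d\,x_1)$, which belongs to $\mathcal S_d(\sqrt d)$, and let $0<\varepsilon<1$. Then $\operatorname{dist}(f,\mathcal B_d(k))\le\varepsilon$ whenever $k\ge2d+3\ln(1/\varepsilon)$. However, $\operatorname{dist}(f,\mathcal B_d(K,a))\le1/4$ implies $Ka\ge e^{d/2}/4$.*

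## 5 Mathematical proofs

Theorem 2.1 is deduced from Theorem 3.1, and Theorem 3.1 from Theorem 3.2. Below, $Z$ and $Z'$ are independent standard normal variables, so that $\Pr(|Z|>s)\le e^{-s^2/2}$ for $s\ge0$. Dividing $\varepsilon$ by a constant changes $\Lambda$ by at most a constant factor.

### Proof of Theorem 2.1

Apply Theorem 3.1 with $\varepsilon/3$, and let $V=e^{C\Lambda}$ and $\Omega=C(L/\varepsilon+\sqrt\Lambda)$ be the resulting bounds. Since $h$ is real, it is an integral, of mass at most $V$, of functions
$$p(t)=\cos(\omega t+\theta),\qquad t=u\cdot x,\quad|u|=1,\quad0\le\omega\le\Omega .$$
Choose $M=C\sqrt\Lambda\ge1$ so that $3e^{-M^2/4}\le\varepsilon/(3V)$. We shall approximate each $p$ within $3e^{-M^2/4}$ by an integral of units with admissible inner parameters and $\mathcal L_2$-norm at most $2$. The signed measure in this integral will have mass at most some $U\ge1$.

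Then $h$ is within $\varepsilon/3$ of an integral of such units of mass at most $UV$. Sampling $K$ units independently (Maurey's argument; see Barron, 1993) gives a network within $2UV/\sqrt K$ of this integral, with output weights of modulus at most $UV/K$. Hence any $K\ge(6UV/\varepsilon)^2$ suffices, and it remains to estimate $U$.

*Heaviside units.* The function
$$p(-M)\vartheta(t+M)+\int_{-M}^Mp'(y)\vartheta(t-y)\,dy$$
equals $p$ on $[-M,M]$ and is bounded by $1$. It is therefore within $2e^{-M^2/4}$ of $p$. The mass is at most $U_0=1+2M\Omega\le e^{C\Lambda}$, and the unit $\vartheta(t-y)=\vartheta((t-y)/M)$ has parameters bounded by $1$.

*Rectified linear units.* Put $s=e^{-M^2/2}/U_0^2$ and replace each $\vartheta(t-y)$ by $(\varrho(t-y+s)-\varrho(t-y))/s$. This changes each unit by at most $\sqrt s$ in $\mathcal L_2$, and the integral by at most $e^{-M^2/4}$. By homogeneity, we can divide the arguments by $M+1$ and multiply the weights by $M+1$. The inner parameters are then bounded by $1$, and $U=2(M+1)U_0/s\le e^{C\Lambda}$.

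*Logistic units.* Since $\mathcal P_d(\lambda,K,a)$ increases with $a$, we may assume $a\le12L/\varepsilon$. Put
$$y=\frac{at}{2M},\qquad\xi=\frac{2M\omega}{a},\qquad m=M^2+\frac{2M\Omega}{a},$$
$$\chi(y)=\Pr\big(|y+Z/\sqrt m|\le a/2+1\big),\qquad G(y)=\cos(\xi y+\theta)\chi(y).$$
Then $|G(y)-p(t)|$ is at most $e^{-m/2}$ for $|t|\le M$, and at most $1$ for all $t$.

As a Gaussian convolution, $\chi$ is entire and satisfies $|\chi(b\pm i\pi)|\le e^{\pi^2m/2}\chi(b)$ for real $b$. Since $\xi\le m$, the real function
$$w(b)=\frac{G(b+i\pi)-G(b-i\pi)}{2\pi i}$$
satisfies $|w|\le e^{9m}\chi$. Its Fourier transform is $i\pi^{-1}\sinh(\pi s)\hat G(s)$, and that of $\lambda'$ is $\pi s/\sinh(\pi s)$. Thus $\lambda'*w=G'$. Integrating from $-\infty$, we get the Stieltjes inversion formula
$$G(y)=\int\lambda(y-b)w(b)\,db .$$

Because $a/2-1\ge5$, the part of this integral over $|b|>a$ is at most $2e^{9m}\int_5^\infty e^{-ms^2/2}ds\le e^{-3m}$ in modulus. The remaining units have inner weights of norm $a/(2M)\le a$ and biases of modulus at most $a$. The total error is at most $e^{-m/2}+e^{-M^2/4}+e^{-3m}\le3e^{-M^2/4}$. The mass is at most
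$$U=(a+2)e^{9m}\le\exp\Big(C\Lambda+C\sqrt\Lambda\,\frac{L}{\varepsilon a}\Big).\qquad\square$$

### Proof of Proposition 2.2

The membership of $f$ in both sets is immediate. Put $\omega=L/(4\varepsilon)$. Then $\langle f,e^{i\omega x_1}\rangle=4\varepsilon\,\mathbb E\cos^2(\omega Z)\ge2\varepsilon$.

In the strip $|\operatorname{Im}z|\le\pi/2$, the function $\lambda$ is holomorphic and bounded by $1$. Let $|v|\le a$, and shift the integration in $x_1$ by $-is$, where $s=\pi/(2a)$. This gives
$$|\langle\lambda(v\cdot x+b),e^{i\omega x_1}\rangle|\le e^{s^2/2-\omega s}\le2e^{-\omega s}.$$
So the distance can be at most $\varepsilon$ only if $2Kae^{-\omega s}\ge\varepsilon$. $\square$

### Proof of Theorem 3.1

We work in complex $\mathcal L_2(\gamma)$ and use standard facts on Hermite expansions (see Janson, 1997). If $f_j$ denotes the component of $f$ of degree $j$, then $\|\nabla f\|_2^2=\sum_jj\|f_j\|_2^2$. For $\alpha\in\mathbb C^d$ put
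$$E_\alpha(x)=\exp(\alpha\cdot x-\alpha\cdot\alpha/2),\qquad\varphi_\alpha=e^{-|\alpha|^2/2}E_\alpha,$$
where the dot product is bilinear. The functions $E_\alpha$ span a dense subspace, and $\langle(E_\alpha)_j,(E_\beta)_j\rangle=(\alpha\cdot\bar\beta)^j/j!$. Up to a constant factor of modulus one,
$$\varphi_\alpha(x)=e^{i\operatorname{Im}\alpha\cdot x}\exp(\operatorname{Re}\alpha\cdot x-|\operatorname{Re}\alpha|^2).\tag{2}$$
Consequently, for $D\ge0$,
$$\|\varphi_\alpha\|_2=1,\qquad\|\varphi_\alpha\|_{4/3}=e^{-|\operatorname{Re}\alpha|^2/3},\qquad\sum_{j\le D}\|(\varphi_\alpha)_j\|_2^2\le2^De^{-|\alpha|^2/2}.\tag{3}$$

*Step 1: from functions to tensors.* Identify $v=(v',v'')\in H=\mathbb C\oplus\mathbb C^d$ with the affine function $v'+v''\cdot x$. This embeds $H^{\otimes n}$ isometrically in $\mathcal L_2(\gamma^n)$. Let $Af$ be the orthogonal projection of $f((x^1+\dots+x^n)/\sqrt n)$ onto $H^{\otimes n}$, and let $T=A^*$.

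Both $A$ and $T$ are contractions. Every $Af$ is a symmetric tensor, so $T=T\circ\operatorname{Sym}$, where $\operatorname{Sym}$ denotes symmetrization. Since $E_\alpha((x^1+\dots+x^n)/\sqrt n)=\prod_jE_{\alpha/\sqrt n}(x^j)$, we have
$$AE_\alpha=(1,\alpha/\sqrt n)^{\otimes n}.$$
We draw three consequences from this formula.

First, a ridge function with direction $u$ lies in the closed span of the functions $E_{tu}$. Its image under $A$ is therefore a symmetric tensor over the plane spanned by $(1,0)$ and $(0,u)$. The $j$-th symmetric power of a plane has dimension $j+1$, so all flattenings of this image have rank at most $n+1$. Thus, for $g\in\mathcal M_d(k)$, all flattenings of $Ag$ have rank at most $k(n+1)$. Moreover, $Ag\in H_0^{\otimes n}$ for a subspace $H_0$ of dimension at most $\min(d,k)+1$.

Second, $\langle TAE_\alpha,E_\beta\rangle=(1+\alpha\cdot\bar\beta/n)^n$. Hence $TA$ multiplies the component of degree $j$ by $\theta_j=j!\binom nj n^{-j}\in[0,1]$. We have $(1-\theta_j)^2\le\min(1,j^2/n)\le j/\sqrt n$, and so
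$$\|f-TAf\|_2^2\le\|\nabla f\|_2^2/\sqrt n.\tag{4}$$

Third, for a unit vector $v\in H$,
$$Tv^{\otimes n}=\frac{n!}{n^n}\int_{|\zeta|=1}\zeta^{-n}e^{n\zeta v'}E_{\sqrt n\zeta v''}\,d\sigma(\zeta)=\int_{|\zeta|=1}\kappa(v,\zeta)\,\varphi_{\sqrt n\zeta v''}\,d\sigma(\zeta),\tag{5}$$
where $\sigma$ is the uniform probability measure and the second equality defines $\kappa$. The first equality holds because both sides have inner product $(v'+v''\cdot\bar\beta/\sqrt n)^n$ with every $E_\beta$. From $n!\le3\sqrt n\,(n/e)^n$ and $|v''|^2=1-|v'|^2$ we get
$$|\kappa(v,\zeta)|\le3\sqrt n\,\exp\big(-n|1-\zeta v'|^2/2\big).\tag{6}$$

*Step 2: from product vectors to waves.* We use a theorem of Banach (1938); see also Friedland and Lim (2018). It states that every symmetric $G\in H^{\otimes n}$ satisfies
$$|\langle G,v_1\otimes\dots\otimes v_n\rangle|\le|v_1|\cdots|v_n|\max_{|v|=1}|\langle G,v^{\otimes n}\rangle| .$$
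By duality, $\operatorname{Sym}(v_1\otimes\dots\otimes v_n)$ is a finite sum $\sum_it_iw_i^{\otimes n}$ with unit vectors $w_i$ and $\sum_i|t_i|\le|v_1|\cdots|v_n|$.

**Lemma 5.1** *Let $0<\eta\le1/(3n)$ and $\tau=\sqrt{\ln(1/\eta)}$. Let $\|f\|_4\le1$, and let $\tilde f$ be a polynomial of degree at most $D$ with $\|\tilde f\|_2\le1$. Suppose that a product vector $z$ with $|z|\le1$ satisfies $|\langle f,Tz\rangle|\ge\eta$ and $|\langle\tilde f,Tz\rangle|\ge\eta$. Then $Tz$ is within $\eta$ of a function in $\mathcal F_d(\eta^{-C},C(\sqrt D+\tau))$.*

*Proof.* By scaling, we may assume that $z=v_1\otimes\dots\otimes v_n$ with unit factors. We have $\langle\operatorname{Sym}z,z\rangle=|\operatorname{Sym}z|^2\ge\|Tz\|_2^2\ge\eta^2$. Banach's theorem therefore gives a unit vector $v_0$ with $\prod_j|\langle v_j,v_0\rangle|\ge\eta^2$.

Let $B$ be the linear map that fixes $v_0$ and multiplies its orthogonal complement by $1/2$. For a unit vector $w$ put $s(w)=1-|\langle w,v_0\rangle|^2$. Then $|B^{-1}v_j|^2=1+3s(v_j)\le(1-s(v_j))^{-3}$, whence $\prod_j|B^{-1}v_j|\le\eta^{-6}$. Apply the dual form of Banach's theorem to the vectors $B^{-1}v_j$, and then apply $B^{\otimes n}$. We obtain
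$$\operatorname{Sym}z=\sum_it_i(Bw_i)^{\otimes n},\qquad|w_i|=1,\qquad\sum_i|t_i|\le\eta^{-6}.$$

Here $|Bw_i|^n\le\exp(-3ns(w_i)/8)$. The terms with $ns(w_i)\ge24\tau^2$ thus have total norm at most $\eta^3$, and we discard them. In each remaining term, normalize $Bw_i$ and adjust its phase to get a unit vector $u_i$ with $\langle u_i,v_0\rangle\ge1-s(w_i)$. This does not increase the moduli of the coefficients, and
$$|u_i-v_0|\le\sqrt{2s(w_i)}\le7\tau/\sqrt n .$$

Now apply $T$ and expand each $Tu_i^{\otimes n}$ by (5). By (6), the total mass of the resulting coefficients is at most $\eta^{-7}$. The pairs $(i,\zeta)$ with $|1-\zeta u_i'|>5\tau/\sqrt n$ contribute at most $\eta^{-7}\eta^{25/2}\le\eta^3$ in $\mathcal L_2$, and we discard them too.

Every remaining pair satisfies $|\bar\zeta-v_0'|\le12\tau/\sqrt n$. Any two remaining values of $\zeta$ therefore differ by at most $24\tau/\sqrt n$, and any two remaining vectors $\zeta u_i$ differ by at most $38\tau/\sqrt n$. We have shown that
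$$\Big\|Tz-\int\varphi_\alpha\,d\mu(\alpha)\Big\|_2\le2\eta^3\le\eta/2,\tag{7}$$
where $\mu$ has mass at most $\eta^{-7}$ and its support has diameter at most $38\tau$.

By (7) and the hypothesis on $f$, some $\alpha$ in the support satisfies $|\langle f,\varphi_\alpha\rangle|\ge\eta^9$. Hölder's inequality and (3) give $|\operatorname{Re}\alpha|^2\le27\tau^2$ for this point. In the same way, the hypothesis on $\tilde f$ and (3) give a point of the support with $|\alpha|^2\le2D+36\tau^2$. Hence every $\alpha$ in the support satisfies
$$|\operatorname{Re}\alpha|\le44\tau,\qquad|\alpha|\le\sqrt{2D}+44\tau .$$

It remains to approximate the real factor in (2). Write it as $e^{st-s^2}$, where $s=|\operatorname{Re}\alpha|$ and $t$ is the coordinate along $\operatorname{Re}\alpha$ (any coordinate if $s=0$). Put $\chi(t)=\Pr(|t+Z'|\le100\tau)$. Then
$$\|e^{st-s^2}(1-\chi)\|_2^2\le\Pr(|Z+Z'+2s|>100\tau)\le\eta^{36}.$$
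If $\phi$ denotes the standard normal density, then
$$e^{st-s^2}\chi(t)=\int_{-100\tau}^{100\tau}e^{sy-s^2/2}\phi(t-y-s)\,dy .$$
This is a mixture of translates of $\phi$ of mass at most $\eta^{-C}$. Restricting the integral $\phi(t)=\frac1{2\pi}\int e^{i\xi t-\xi^2/2}d\xi$ to $|\xi|\le C\tau$, with $C$ large enough, changes the mixture by at most $\eta^{10}$ uniformly.

Each $\varphi_\alpha$ occurring in (7) is thus within $\eta^9$ of a function in $\mathcal F_d(\eta^{-C},C(\sqrt D+\tau))$. Integration with respect to $\mu$ adds an error of at most $\eta^2\le\eta/2$ to (7), and multiplies the mass by at most $\eta^{-7}$. $\square$

*Step 3: the approximation.* Put $\delta=\operatorname{dist}(f,\mathcal M_d(k))$, so that $\delta\le1$. Choose $g\in\mathcal M_d(k)$ with $\|f-g\|_2\le\delta+\varepsilon$. Then $\|g\|_2\le3$.

Let $n=\lceil(L/\varepsilon)^4\rceil$, and apply Theorem 3.2 to $Ag\in H_0^{\otimes n}$ with $r=k(n+1)$. We get at most $N=e^{C\Lambda}$ product vectors $z_\ell$. By (1), the operator $\Pi G=\sum_\ell\langle G,z_\ell\rangle z_\ell$ on $H^{\otimes n}$ satisfies $0\le\Pi\le\mathrm{Id}$. In particular $|z_\ell|\le1$, and
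$$|(\mathrm{Id}-\Pi)Ag|^2\le\langle(\mathrm{Id}-\Pi)Ag,Ag\rangle\le9\varepsilon^2 .$$
It follows that $|Af-\Pi Af|\le\delta+4\varepsilon$. Put $c_\ell=\langle Af,z_\ell\rangle=\langle f,Tz_\ell\rangle$. Using (4), we obtain
$$\Big\|f-\sum_\ell c_\ell Tz_\ell\Big\|_2\le\delta+5\varepsilon .$$

Let $D=L^2/\varepsilon^2$ and $\tilde f=\sum_{j\le D}f_j$, so that $\|f-\tilde f\|_2\le\varepsilon$. Put $\tilde c_\ell=\langle\tilde f,Tz_\ell\rangle$ and $\eta=\varepsilon/(3nN)$. Discard the indices for which $|c_\ell|<\eta$ or $|\tilde c_\ell|<\eta$.

For these indices $|c_\ell|\le\eta+|c_\ell-\tilde c_\ell|$, and (1) gives $\sum_\ell|c_\ell-\tilde c_\ell|^2\le\varepsilon^2$. The discarded coefficients therefore have Euclidean norm at most $2\varepsilon$. Again by (1), the map $(c_\ell)\mapsto\sum_\ell c_\ell z_\ell$ is a contraction, so discarding them costs at most $2\varepsilon$.

Lemma 5.1 applies to each remaining index. Since $|c_\ell|\le1$, replacing the functions $Tz_\ell$ by their approximations costs at most $N\eta\le\varepsilon$. We obtain a function in $\mathcal F_d(N\eta^{-C},C(L/\varepsilon+\tau))$ within $\delta+8\varepsilon$ of $f$, where $\tau^2=\ln(1/\eta)\le C\Lambda$. Its real part has the same properties. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. $\square$

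### Proof of Theorem 3.2

We write $\|M\|_F$ and $\|M\|_{\rm tr}$ for the Frobenius and trace norms of a matrix. Let $u=(u_0,u_1)$ be chosen uniformly from the six vectors
$$(1,0),\quad(0,1),\quad(1,\pm1)/\sqrt2,\quad(1,\pm i)/\sqrt2 .$$
Direct computation gives
$$\mathbb E\,u_a\bar u_b=\tfrac12\delta_{ab},\qquad\mathbb E\,u_a\bar u_bu_c\bar u_e=\tfrac16(\delta_{ab}\delta_{ce}+\delta_{ae}\delta_{cb}).\tag{8}$$

**Lemma 5.2** *Let $M_0,M_1$ be complex matrices of the same size. Put $R=(M_0M_0^*+M_1M_1^*)^{1/2}$ and $S=(M_0^*M_0+M_1^*M_1)^{1/2}$. Then*
$$\mathbb E\,\|u_0M_0+u_1M_1\|_{\rm tr}\le\frac{35}{36}\cdot\frac{\operatorname{tr}R+\operatorname{tr}S}{2\sqrt2}.$$

*Proof.* We may assume that the matrices are not both zero. After restriction to their ranges, $R$ and $S$ are invertible. Put $M=u_0M_0+u_1M_1$, $Y_a=R^{-1/2}M_aS^{-1/2}$ and $Y=u_0Y_0+u_1Y_1$.

Since $MM^*\le R^2$ and $M^*M\le S^2$, both $MS^{-1}$ and $M^*R^{-1}$ are contractions. Their product is similar to $YY^*$, so $Y$ is a contraction as well. Hence the formula
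$$\int g\,d\pi=\frac{\mathbb E\big[\operatorname{tr}R\,g(\sqrt{YY^*})+\operatorname{tr}S\,g(\sqrt{Y^*Y})\big]}{\operatorname{tr}R+\operatorname{tr}S}$$
defines a probability measure $\pi$ on $[0,1]$.

Write $Y=(YY^*)^{1/4}O(Y^*Y)^{1/4}$ with a partial isometry $O$. The Cauchy–Schwarz inequality for $M=R^{1/2}YS^{1/2}$ gives
$$\|M\|_{\rm tr}\le\big(\operatorname{tr}R\sqrt{YY^*}\big)^{1/2}\big(\operatorname{tr}S\sqrt{Y^*Y}\big)^{1/2}.$$
Consequently,
$$\mathbb E\|M\|_{\rm tr}\le\tfrac12(\operatorname{tr}R+\operatorname{tr}S)\int y\,d\pi(y).\tag{9}$$

Let $P=\sum_aY_aY_a^*$ and $Q=\sum_aY_a^*Y_a$. From the definitions, $\sum_aY_a^*RY_a=S$ and $\sum_aY_aSY_a^*=R$. Taking traces gives $\operatorname{tr}RP=\operatorname{tr}S$ and $\operatorname{tr}SQ=\operatorname{tr}R$. By (8), this yields $\int y^2d\pi=1/2$.

Formula (8) also gives $\mathbb E(YY^*)^2=\frac16\big(P^2+\sum_aY_aQY_a^*\big)$. Using the Cauchy–Schwarz inequality once more, we get
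$$\mathbb E\operatorname{tr}R(YY^*)^2=\frac{\operatorname{tr}RP^2+\operatorname{tr}SQ}{6}\ge\frac16\Big(\frac{(\operatorname{tr}S)^2}{\operatorname{tr}R}+\operatorname{tr}R\Big)\ge\frac{\operatorname{tr}S}{3}.$$
Together with the symmetric estimate, this shows that $\int y^4d\pi\ge1/3$. Since $(y+1/\sqrt2)^2\le3$ on $[0,1]$,
$$1-\sqrt2\int y\,d\pi=\int\Big(y-\frac1{\sqrt2}\Big)^2d\pi\ge\frac13\int\Big(y^2-\frac12\Big)^2d\pi\ge\frac1{36}.$$
Substitution in (9) proves the lemma. $\square$

*The potential.* For a tensor $F$, let $\Phi(F)$ be the average of $\|M\|_F\|M\|_{\rm tr}$ over its flattenings $M$, with all subsets $I$ given equal weight. For a scalar, $\Phi(F)=|F|^2$. The function $\Phi$ is homogeneous of degree two, and the tensor in the theorem satisfies $\Phi(F)\le\sqrt r\,|F|^2$.

For a positive semidefinite matrix $X$ put $W(X)=(\operatorname{tr}X)^{1/2}\operatorname{tr}(X^{1/2})$. Then $\|M\|_F\|M\|_{\rm tr}=W(MM^*)=W(M^*M)$. The function $W$ is homogeneous of degree one and concave on the matrices of trace one. Therefore
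$$W(X+X')\ge W(X)+W(X').\tag{10}$$

*Removing one factor.* Let $F$ be any unit tensor with at least one factor. Take its singular value decomposition with respect to the first factor,
$$F=\sum_i\sqrt{p_i}\,\xi_i\otimes F_i,\qquad p_1\ge p_2\ge\dots>0,\qquad\sum_ip_i=1 .$$
There are at most $q$ terms, and both families $(\xi_i)$ and $(F_i)$ are orthonormal.

Put $w_0=\max(2p_1-1,0)$. None of the numbers $p_1-w_0,p_2,p_3,\dots$ exceeds half of their sum. If this sum is positive, lay them out as consecutive arcs of a circle, and cut the circle at all endpoints and their antipodes. Antipodal pieces have equal lengths and lie in different arcs. We obtain a list of at most $q$ triples $(i,j,w)$ with $i\ne j$, where $w$ is the length of a piece of arc $i$ whose antipodal piece lies in arc $j$. The lengths of the pieces of arc $i$ add up to $p_i$, or to $p_1-w_0$ if $i=1$. If the sum is zero, the list is empty.

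Define one *unmarked* vector $y_0=\sqrt{w_0/p_1}\,\xi_1$, which we omit if $w_0=0$. For each triple and each of the six vectors $u$, define a *marked* vector
$$y=\sqrt{w/3}\,\big(\bar u_0\,\xi_i/\sqrt{p_i}+\bar u_1\,\xi_j/\sqrt{p_j}\big).$$
There are at most $6q$ marked vectors. By (8), the sum over all the vectors satisfies
$$\sum_yyy^*=\sum_i\xi_i\xi_i^*\le\mathrm{Id} .\tag{11}$$
Let $F_y=(y^*\otimes\mathrm{Id})F$. Then $F_{y_0}=\sqrt{w_0}\,F_1$, while $F_y=\sqrt{w/3}\,(u_0F_i+u_1F_j)$ for a marked $y$. Also $\sum_y|F_y|^2=|F|^2$. We claim that
$$\Phi(F_{y_0})+\frac{36}{35}\sum_{y\text{ marked}}\Phi(F_y)\le\Phi(F).\tag{12}$$

To see this, fix a subset $I$ of the remaining factors, and let $M_i$ be the corresponding flattening of $F_i$. For a triple $(i,j,w)$, let $R$ and $S$ be the matrices of Lemma 5.2 for the pair $M_i,M_j$. Orthonormality gives $\|u_0M_i+u_1M_j\|_F=1$ and $\operatorname{tr}R^2=\operatorname{tr}S^2=2$. The values of $\|\cdot\|_F\|\cdot\|_{\rm tr}$ on the flattenings of the six tensors $F_y$ of this triple thus add up to
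$$2w\,\mathbb E\|u_0M_i+u_1M_j\|_{\rm tr}\le\frac{35}{36}\cdot\frac{W(wR^2)+W(wS^2)}2 .$$
The unmarked vector contributes $W(w_0M_1M_1^*)=W(w_0M_1^*M_1)$. Summing over the triples and using (10), we find that the contribution of $I$ to the left side of (12) is at most
$$\tfrac12W\Big(\sum_ip_iM_iM_i^*\Big)+\tfrac12W\Big(\sum_ip_iM_i^*M_i\Big).$$
This is the mean of $\|\cdot\|_F\|\cdot\|_{\rm tr}$ over the two flattenings of $F$ that extend $I$ by assigning the first factor to the columns or to the rows. Averaging over $I$ proves (12). By homogeneity, the construction and (12) extend to all nonzero tensors.

*Iteration.* Start with the tensor $F$ of the theorem, which we may assume to be nonzero. Apply the construction to $F$, then to each $F_y$, and so on for $n$ steps. Each branch $\ell$ determines a product vector $z_\ell$, the tensor product of the vectors chosen along it, and ends in the scalar $\langle F,z_\ell\rangle$.

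By (11) and induction, $\sum_\ell z_\ell z_\ell^*\le\mathrm{Id}$ and $\sum_\ell|\langle F,z_\ell\rangle|^2=|F|^2$. If $m_\ell$ is the number of marked vectors on the branch $\ell$, then (12) gives
$$\sum_\ell(36/35)^{m_\ell}|\langle F,z_\ell\rangle|^2\le\Phi(F)\le\sqrt r\,|F|^2 .$$
The branches with $m_\ell>m$ therefore contribute at most $\sqrt r\,e^{-m/36}|F|^2\le\varepsilon^2|F|^2$ to $\sum_\ell|\langle F,z_\ell\rangle|^2$. The other branches satisfy (1). Each of them is determined by the positions and the choices of its at most $m$ marked vectors, so there are at most $(6qn+1)^m$ of them. $\square$

### Proof of Corollary 4.1

The four families of networks are contained in $\mathcal M_d(k)$. By the sampling argument used for Theorem 2.1, the real part of a function in $\mathcal F_d(V,\Omega)$ is within $V/\sqrt K$ of a sum of $K$ cosine ridge functions. Efficient approximability by any of the six families thus implies efficient approximability by $\mathcal M_d(k)$.

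The reverse implications follow from Theorems 2.1 and 3.1, with $a=12L_d/\varepsilon$ for logistic units. Indeed, for fixed $\varepsilon$, the quantity $e^{C\Lambda}$ is quasi-polynomial whenever $k_d$ and $L_d$ are. $\square$

### Proof of Proposition 4.2

The function $e^{i\sqrt d\,x_1}$ equals $\varphi_\alpha$ for an $\alpha$ with $|\alpha|^2=d$. Its Hermite components of degree at least $k$ have total squared norm
$$e^{-d}\sum_{j\ge k}d^j/j!\le2^{-k}e^d\le\varepsilon^2 .$$
So $f$ is within $\varepsilon$ of a polynomial in $x_1$ of degree less than $k$.

Since $(e^{sx_1}-1)/s\to x_1$ as $s\to0$, this polynomial is a limit of linear combinations of the $k$ functions $e^{jsx_1}$, $0\le j<k$. Each $e^{jsx_1}$ is the limit, as $t\downarrow0$, of $e^{jsx_1-t|x|^2}$, which is a multiple of a single Gaussian unit. These limits hold in $\mathcal L_2(\gamma)$ by dominated convergence. This proves the first assertion.

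For the second, consider a Gaussian unit of width $b$ and put $s=1+2/b^2$. The product of the unit with the density of $\gamma$ is a normal density with covariance $s^{-1}\mathrm{Id}$, multiplied by a constant not exceeding $s^{-d/2}$. The inner product of the unit with $e^{i\sqrt d\,x_1}$ therefore has modulus at most
$$\exp\Big(-\frac d2\Big(\ln s+\frac1s\Big)\Big)\le e^{-d/2}.$$
On the other hand, $\langle f,e^{i\sqrt d\,x_1}\rangle\ge1/2$. A distance of at most $1/4$ thus requires $Kae^{-d/2}\ge1/4$. $\square$
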